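# On the Limits of Removing Adversarial Alignment in Deep Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. (2025) trace forgetting in deep networks to adversarial alignment between new-task updates and the old-task Hessian, and reduce it with a linear gradient filter. We prove limits on what fixed linear filters can achieve beyond second order. First, in a deep linear example with orthogonal tasks, removing the alignment exactly reverses old predictions that unprotected training keeps correct. We then study networks of fixed depth $L$, width $m$ and $k\le m$ outputs, with a smooth activation such as tanh or GELU. At Gaussian weights with $k\gg\log m$, every filter that passes a constant share of isotropic weight noise to the hidden neurons of an old input retains a constant share of the fourth-order forgetting. This fails for $k\ll\log m$. For almost all weights and inputs, cancelling the fourth-order term exactly requires freezing $1-o(1)$ times as many directions as forward gradient projection, provided $k$ and the rank of the weights are $\gg\log m$. With one output and unrestricted weights, cancelling through eighth order requires a fraction $\frac{L-2}{L-1}-o(1)$.

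---

Continual learning (CL) asks a model to learn new tasks while keeping old ones. Gradient projection (GP) methods do so by freezing a subspace of the weights, and there are two standard choices. Orthogonal gradient descent (Farajtabar et al., 2020) freezes the gradients of the old outputs, at a cost of one direction per sample and *output*. Forward GP (Saha et al., 2021; Wang et al., 2021) freezes the old hidden features, at a cost of one direction per sample and *neuron*.

Second-order theory favors the cheaper choice. It prevents forgetting in the tangent-kernel regime (Abbana Bennani et al., 2020), and it is optimal for the local quadratic model of the old loss (Lanzillotta et al., 2024). Hidekel and Raviv (2026) find forgetting concentrated in a few kernel modes. Peng et al. (2025) show that low-rank weights steer new gradients into the few sharp directions of the old Hessian. They call this *adversarial alignment* and counter it with backGP, which adds a backward projection to an approximate forward one. They leave higher orders open, conjecturing that low rank confines the higher-order sharp directions too.

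Less is known beyond second order. Sin et al. (2026) quantify forgetting when the old loss is assumed to vary along the permitted set. Cooper (2020) constructs linear subspaces inside level sets, and Zhang et al. (2026) relax forward GP unit by unit for ReLU layers. We know of no earlier lower bound showing that arbitrary linear filters in deep networks must pay the cost of forward GP at a fixed order.

We proceed in three steps: (1) the existence of forgetting without alignment, (2) its cause, and (3) the cost of mitigating it. For smooth networks with many outputs, the Hessian can have few sharp directions while the very next term of the loss costs almost as much as exact forward GP. The reason is that every neuron adds a curvature term along its own backward direction. With more than logarithmically many outputs, these directions can be nearly orthogonal, and no large subspace makes the terms cancel.

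## 1 Results

### 1.1 Preliminary

A network of depth $L\ge2$ and width $m\ge2$ computes
$$h_0=x,\qquad z_i=W_ih_{i-1},\qquad h_i=\sigma(z_i),\qquad f_\theta(x)=z_L .$$
Here $W_i\in\mathbb R^{m\times m}$ for $i<L$ and $W_L\in\mathbb R^{k\times m}$. There are $N=(L-1)m$ hidden neurons, indexed by $\ell$. Except in the linear example, $\sigma$ satisfies Assumption 1, which covers tanh, sigmoid, softplus, SiLU and GELU.

The old inputs are the columns of $X\in\mathbb R^{m\times n}$. An update $\Delta=(\Delta_i)_i$ causes forgetting
$$\mathcal F(\Delta)=\tfrac12\|f_{\theta+\Delta}(X)-f_\theta(X)\|_F^2,$$
which is the old squared loss when $\theta$ interpolates. Let $H=\nabla^2\mathcal F(0)$. The alignment of Peng et al. is a normalization of $\Delta^\top H\Delta$, so it is zero exactly when $H\Delta=0$.

### 1.2 Existence of Forgetting without Alignment

Take a deep linear network at a balanced low-rank solution of a task with one-hot labels. Each later task rotates the inputs into a fresh orthogonal subspace. Train by gradient flow projected onto the kernels of all old Hessians, so that the alignment is zero throughout.

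At every depth $L\ge2$, after $T$ tasks with identical labels, **every sample of every task $s<T/64$ gives its correct class the lowest score**. A single new task has the same effect if its labels are multiplied by $5$. Without projection, all these samples remain correctly classified, although their scores grow. See Theorem 1 in Appendix A.

The projection offsets a growth factor $\rho$ in the upper layers by a linear correction in the first layer. Old outputs are then multiplied by
$$\psi(\rho)=\rho^{L-1}\big(L-(L-1)\rho\big). \tag{1}$$
Zero alignment gives $\psi'(1)=0$, but $\psi$ turns negative once $\rho>L/(L-1)$.

### 1.3 Cause of Fourth-Order Forgetting

Fix one old input. Dots denote derivatives along $\theta+t\Delta$ at $t=0$. Put $u_\ell=\dot z_\ell$ and $Q(\Delta)=\ddot f$. If the alignment is zero, then
$$\mathcal F(t\Delta)=\tfrac18t^4\|Q(\Delta)\|^2+O(t^5).$$
Unrolling $\ddot z_i=W_i\ddot h_{i-1}+2\Delta_i\dot h_{i-1}$ and $\ddot h_i=\sigma'(z_i)\ddot z_i+\sigma''(z_i)\dot z_i^2$ gives
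$$Q(\Delta)=\sum_\ell\sigma''(z_\ell)\,\underbrace{u_\ell^2}_{\text{forward}}\ \underbrace{b_\ell}_{\text{backward}}+2\sum_{i=2}^LJ_i\Delta_i\dot h_{i-1}, \tag{2}$$
where $b_\ell=\partial f/\partial h_\ell\in\mathbb R^k$ and $J_i=\partial f/\partial z_i$.

A filter $\Pi$ can shrink (2) by blocking the forward signals or by arranging cancellations. Under isotropic noise, let its *leakage* $\lambda(\Pi)$ be the retained share of $\mathbb E\|u\|^2$, and its *residual* $\phi(\Pi)$ the retained share of $\mathbb E\|Q\|^2$. For Gaussian networks of fixed depth, we prove a phase transition that holds with probability tending to one:

- If $\log m\ll k\le m$, then $\lambda(\Pi)=\Omega(1)$ forces $\phi(\Pi)=\Omega(1)$ for **every** linear filter.
- If $k\ll\log m$, some projector has zero alignment, $\lambda(\Pi)=\Omega(1)$ and $\phi(\Pi)=o(1)$.

See Theorems 2 and 3 in Appendix B. The filter may depend on the network and may couple its layers. In the first regime, a backward projection that leaves constant leakage therefore improves the residual by at most a constant factor, even if it removes the alignment entirely.

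### 1.4 Cost of Mitigating Higher-Order Forgetting

Let $\kappa_j$ be the fewest directions that must be frozen to cancel all Taylor terms of $\mathcal F$ through order $j$. Then $\kappa_2=\operatorname{rank}H\le nk$. Exact forward GP cancels all orders, at a cost of at most
$$\kappa_{\rm GP}:=\min(n,m)\,(N+k).$$
For almost all inputs and almost all weights of rank at most $r$, at any depth and sample size, we prove
$$\kappa_4\ \ge\ \left(1-C\sqrt{\frac{\log N}{\min(k,r,m^{2/3})}}\right)\kappa_{\rm GP} \tag{3}$$
with an absolute constant $C$. See Theorem 4 in Appendix C.

For example, fix the depth and take $n=m$ and $k=r=\lceil\log^2m\rceil$. Removing the alignment freezes a vanishing fraction of the weights. Removing the fourth-order term freezes all but a vanishing fraction. So low rank does not confine the higher-order terms exactly to a small subspace in these nonlinear networks.

With one output, the fourth order can be cheaper by a constant factor at every depth (Proposition 1). However, later neurons can take over the role of the missing outputs. For fixed $L\ge3$ and almost all inputs and unrestricted weights, Theorem 5 gives
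$$\kappa_8\ \ge\ \Big(\frac{L-2}{L-1}-o(1)\Big)\kappa_{\rm GP}. \tag{4}$$

## 2 Discussion

Removing adversarial alignment controls the leading term of forgetting, but it can still destroy old predictions. Under the conditions of (3), no fixed projection cancels the next term at an asymptotically smaller cost than forward GP. This is compatible with the empirical gains of backGP, since constant factors matter in practice.

Our results have four limitations:

1. They concern fixed linear filters. Replay and constraints recomputed along the trajectory are not covered.
2. Theorems 2 and 3 bound the size of the residual, but only at Gaussian weights and for filtered isotropic noise.
3. Theorems 4 and 5 cover almost all weights, but concern exact cancellation.
4. ReLU is excluded.

The window $k\asymp\log m$ and the sixth order with one output remain open.

## 3 Methods

### 3.1 Definition of Leakage and Residual

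**Definition 1.** A *filter* is a linear map $\Pi$ on the whole weight space with operator norm at most one. For one old input and a standard Gaussian weight perturbation $\xi$, set
$$\lambda(\Pi)=\frac{\mathbb E\|u(\Pi\xi)\|^2}{\mathbb E\|u(\xi)\|^2},\qquad \phi(\Pi)=\frac{\mathbb E\|Q(\Pi\xi)\|^2}{\mathbb E\|Q(\xi)\|^2}.$$

The isotropic baseline follows Peng et al.

### 3.2 Definition of Protection Cost

**Definition 2.** A linear subspace $S$ of updates is *safe to order $2q$* if the Taylor series of $\mathcal F|_S$ has no term of degree at most $2q$. The least codimension of such a subspace is $\kappa_{2q}$.

Since $\mathcal F$ is a sum of squares, safety means that the terms of degrees $1,\dots,q$ of $f_{\theta+\Delta}(X)$ vanish on $S$. Exact forward GP imposes $\Delta_ih_{i-1}=0$ for every layer and old input. By induction over layers it preserves all old outputs, so $\kappa_{2q}\le\kappa_{\rm GP}$.

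### 3.3 Assumptions of Theoretical Results

**Assumption 1.** The activation is real analytic, $\sigma'(0)\ne0$, $\sigma''$ is bounded and integrable, and $\sigma(-\infty)$ is finite. Moreover, there are nonzero $\eta(R)$ and $\varepsilon(R)$ such that, as $R\to\infty$,
$$\varepsilon(R)\to0,\qquad \eta(R)^p\,\sigma^{(p)}(-R)/\varepsilon(R)\to1\quad(1\le p\le4).$$

Direct differentiation verifies the following choices, where $\varphi$ is the standard Gaussian density.

| $\sigma$ | sigmoid, softplus | tanh | SiLU | GELU |
|---|---|---|---|---|
| $\eta$ | $1$ | $1/2$ | $1$ | $1/R$ |
| $\varepsilon$ | $e^{-R}$ | $2e^{-2R}$ | $-Re^{-R}$ | $-\varphi(R)$ |

"Almost all weights of rank at most $r$" refers to Lebesgue measure on factors $W_i=U_iV_i^\top$ with $r$ columns. For $r=m$ we use the weights themselves. That case includes networks trained by finite-time gradient flow from an initialization with a density, because the flow map preserves absolute continuity.

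The linear example uses decoupled modes, as in Saxe et al. (2014). Lemma 2 adapts the coherence argument of sparse recovery (Donoho and Elad, 2003). Lemma 3 is a standard specialization argument, and Lemma 5 uses rank regularization in the spirit of Green and Tao (2009). The concentration and covering bounds are in Vershynin (2018).

## A Theoretical Results for Forgetting without Alignment

Here $\sigma$ is the identity and $k=m$. Let $Y=[e_1,\dots,e_r]$ with $r\ge2$, and let $X_1,\dots,X_T\in\mathbb R^{m\times r}$ have jointly orthonormal columns. Task $t$ has loss $\frac12\|W_L\cdots W_1X_t-\beta_tY\|_F^2$, with $\beta_1=1$.

The first solution $\theta_1$ has $W_1=YX_1^\top$ and $W_i=YY^\top$ for $i\ge2$. Let $H_s$ be the Hessian of task $s$ at $\theta_s$. We obtain $\theta_{t+1}$ from $\theta_t$ as the limit of gradient flow on task $t+1$, projected orthogonally onto $\bigcap_{s\le t}\ker H_s$.

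**Theorem 1.** *Let $L\ge2$. Assume either (a) $T=2$, $s=1$ and $\beta_2\ge5$, or (b) all $\beta_t=1$ and $s<T/64$. Each flow converges to zero loss on its task, $H_s(\theta_T-\theta_s)=0$, and $f_{\theta_T}(X_s)$ is a negative multiple of $Y$. Without projection it is a positive multiple of $Y$.*

*Proof.* Put $D=L-1$. Let $\mathcal E$ be the linear space of weights
$$W_1=\sum_tv_tYX_t^\top,\qquad W_i=aYY^\top\quad(i\ge2).$$
On $\mathcal E$ the squared norm is $r(Da^2+\sum_tv_t^2)$, and task $t$ has output $a^Dv_tY$.

At a point of $\mathcal E$, the output Jacobian of any task maps $\mathcal E$ into $\mathbb RY$, and its transpose maps $Y$ into $\mathcal E$. So the gradients lie in $\mathcal E$. The Hessians at interpolating points preserve $\mathcal E$, as does the projector onto their common kernel. Hence all flows stay in $\mathcal E$.

Write $a_s$ for the value of $a$ at $\theta_s$, where $v_s=a_s^{-D}$ for every protected task. The constraint from $H_s$ is $dv_s=-Da_s^{-L}\,da$. Integrating it shows that task $s$ has output $\psi(a/a_s)Y$, with $\psi$ as in (1).

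During task $t+1$, put $M_t=1+D\sum_{s\le t}a_s^{-2L}$, $v=v_{t+1}$ and $e=\beta_{t+1}-a^Dv$. The constrained metric in $(a,v)$ is $r(DM_t\,da^2+dv^2)$, so
$$\dot v=a^De,\qquad M_t\dot a=a^{D-1}ve .$$
Thus $a\ge1$ and $v\ge0$ increase, $e$ decays exponentially, and $M_t(a^2-a_t^2)=v^2$. In the limit,
$$M_t\,(a_{t+1}^2-a_t^2)\,a_{t+1}^{2D}=\beta_{t+1}^2. \tag{5}$$

It remains to show $a_T/a_s>L/D$. We use $(L/D)^{2L-1}\le8$. Indeed, with $x=1/(2L-1)$ the logarithm of the left side is $x^{-1}\log\frac{1+x}{1-x}$, which increases in $x$ and so is largest at $L=2$.

(a) Here $M_1=L$, and the left side of (5) increases with $a_2$. At $a_2=L/D$ it equals $\frac{2L-1}{D}(L/D)^{2L-1}\le24<\beta_2^2$.

(b) Put $\epsilon_t=1-a_t^2/a_{t+1}^2$ and $y_t=M_ta_t^{2L}$. Equation (5) gives
$$y_t=(1-\epsilon_t)^L/\epsilon_t\ge1/\epsilon_t-L,\qquad y_{t+1}=1/\epsilon_t+D.$$
Since $y_1=L$, induction yields $1/\epsilon_t\le(2L-1)t+1$. Hence
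$$\frac{a_{t+1}^2}{a_t^2}\ge1+\frac1{(2L-1)t}\ge\Big(1+\frac1t\Big)^{1/(2L-1)}.$$
Multiplying gives $a_T/a_s\ge(T/s)^{1/(4L-2)}>8^{1/(2L-1)}\ge L/D$.

Without projection, the same flow equations hold with $M_t=1$, and the old $v_s$ stay fixed. The old output is then $(a_T/a_s)^DY$. ∎

## B Theoretical Results for Linear Filters

In this appendix Assumption 1 holds, $L$ is fixed, $k\le m$ and $m\to\infty$. All weights are independent $\mathcal N(0,1/m)$, and there is one fixed input with $\|x\|^2=m$. "With high probability" means with probability tending to one. Positive constants $c,C,C_0$ depend only on $\sigma$ and $L$. Write $u(\Delta)=A\Delta$.

### B.1 Technical Lemma

**Lemma 1.** *The following hold with high probability.*

*(a) $\|J_i\|\le C$ and $cm\le\|h_i\|^2\le Cm$. All $N$ singular values of $A$ lie in $[c\sqrt m,C_0\sqrt m]$, and $\|A\|_F^2\ge m^2$.*

*(b) For fixed $\beta>0$ and a suitable constant $\gamma(\beta)>0$, at most $\beta m$ neurons have $|\sigma''(z_\ell)|<\gamma$.*

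*(c) If $k/\log m\to\infty$, then $ck/m\le\|b_\ell\|^2\le Ck/m$ for all $\ell$, and $\max_{\ell\ne\ell'}|\langle b_\ell,b_{\ell'}\rangle|=o(k/m)$.*

*Proof.* Since $\sigma''$ is integrable, $\sigma'$ is bounded. Given the previous layers, the entries of $z_i$ are independent $\mathcal N(0,\|h_{i-1}\|^2/m)$. By the law of large numbers, each $\|h_i\|^2/m$ tends to a positive constant. Part (b) follows too, because $\sigma''$ has isolated zeros.

With high probability all $\|W_i\|\le3$, which bounds $J_i$. The recursion
$$\dot z_i=\Delta_ih_{i-1}+W_i\big(\sigma'(z_{i-1})\dot z_{i-1}\big)$$
gives $\|A\|\le C_0\sqrt m$. Conversely, solving it with rank-one $\Delta_i$ realizes any $u$ with $\|\Delta\|\le C\|u\|/\sqrt m$. The first layer alone contributes $m^2$ to $\|A\|_F^2$. This proves (a).

For (c), consider the family of vectors $y=h_i/\sqrt m$ and $g_\ell=\partial h_i/\partial h_\ell$, for $\ell$ in layers $1,\dots,i$. We show by induction on $i$ that their norms lie in $[c,C]$ and their pairwise inner products are uniformly $o(1)$. This is trivial for $i=0$.

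Condition on the first $i$ layers. The next family consists of the standard basis and the vectors with coordinates
$$m^{-1/2}\sigma(w_j\cdot y),\qquad m^{-1/2}\sigma'(w_j\cdot y)\,(w_j\cdot g_\ell),$$
where the $w_j$ are independent standard Gaussian vectors. By subgaussian tails, all these coordinates are $O(\sqrt{\log m/m})$. This handles inner products with the standard basis.

By Bernstein's inequality and a union bound, all other inner products are within $O(\sqrt{\log m/m})$ of their conditional means. Split each $g_\ell$ into its components along and orthogonal to $y$. The mean for a pair $\ell,\ell'$, possibly equal, is then
$$\mathbb E[\sigma'(w\cdot y)^2]\,\langle g_\ell,g_{\ell'}\rangle+o(1),$$
and the mean against the new $y$ is $O(|\langle g_\ell,y\rangle|)=o(1)$. This completes the induction.

Finally, $b_\ell=W_Lg_\ell$ at $i=L-1$. Bernstein's inequality gives $\frac mk\langle b_\ell,b_{\ell'}\rangle=\langle g_\ell,g_{\ell'}\rangle+O(\sqrt{\log m/k})$ uniformly. ∎

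### B.2 Lower Bound for Every Filter

**Theorem 2.** *Suppose $k/\log m\to\infty$. For every $\epsilon>0$ there is $\delta=\delta(\epsilon,\sigma,L)>0$ such that, with high probability, every filter with $\lambda(\Pi)\ge\epsilon$ has $\phi(\Pi)\ge\delta$. The same holds for every orthogonal projector that freezes at most $(1-\epsilon)N$ directions.*

*Proof.* **Numerator.** Let $Q_o$ be the symmetric matrix of the $o$-th coordinate of $Q$. Let $v_\ell$ be the columns of $V=\Pi^\top A^\top/(C_0\sqrt m)$, so that $\|V\|\le1$. The variance formula for Gaussian quadratic forms gives
$$\mathbb E\|Q(\Pi\xi)\|^2\ge2\sum_o\|\Pi^\top Q_o\Pi\|_F^2\ge2\sum_o\|V^\top\Pi^\top Q_o\Pi V\|_F^2\ge2\sum_\ell\|Q(\Pi v_\ell)\|^2. \tag{6}$$

Put $p_\ell=\|v_\ell\|^2\le1$ and $\beta=\epsilon/(4C_0^2)$. The leakage assumption gives $\sum_\ell p_\ell\ge4\beta m$. So at least $2\beta m$ neurons have $p_\ell\ge2\beta/L$. At least $\beta m$ of these also have $|\sigma''(z_\ell)|\ge\gamma$.

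Fix such a neuron and take $\Delta=\Pi v_\ell$. Then $\|\Delta\|\le1$, $\|u\|^2\le C_0^2m$ and $u_\ell=C_0\sqrt m\,p_\ell$. Taking the inner product of (2) with $b_\ell/\|b_\ell\|$ and using Lemma 1,
$$\|Q(\Delta)\|\ \ge\ \underbrace{c\gamma\beta^2\sqrt{km}}_{\text{neuron }\ell}\ -\ \underbrace{o(\sqrt{km})}_{\text{other neurons}}\ -\ \underbrace{C\sqrt m}_{\text{second sum}} .$$
The errors are uniform in $\Pi$. Since $k\to\infty$, (6) is at least $c\gamma^2\beta^5km^2$.

**Denominator.** We have $Q(\xi)=W_L\ddot h_{L-1}+2\xi_L\dot h_{L-1}$, and each $u_\ell(\xi)$ is a centered Gaussian of variance at most $C_0^2m$. Since $\xi_i$ is independent of $\dot h_{i-1}$, the mean of $\|\xi_i\dot h_{i-1}\|^2$ is at most $Cm^3$ for $i<L$ and $Ckm^2$ for $i=L$.

The recursion preceding (2) now shows that $M=\mathbb E_\xi[\ddot h_{L-1}\ddot h_{L-1}^\top]$ has trace at most $Cm^3$. This matrix is independent of $W_L$. By Chebyshev's inequality, $\operatorname{tr}(W_LMW_L^\top)\le2(k/m)\operatorname{tr}M$ with probability at least $1-2/k$. Hence $\mathbb E\|Q(\xi)\|^2\le Ckm^2$, which proves the first claim.

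For a projector freezing at most $(1-\epsilon)N$ directions, Lemma 1(a) gives $\|A\Pi\|_F^2\ge c\,\epsilon mN$ and $\|A\|_F^2\le CmN$. So $\lambda(\Pi)\ge c\epsilon$, and the first claim applies after decreasing $\delta$. ∎

### B.3 Sharpness of the Threshold

**Theorem 3.** *Suppose $k/\log m\to0$. With high probability there is an orthogonal projector with $H\Pi=0$, $\lambda(\Pi)\ge c$ and $\phi(\Pi)=o(1)$.*

*Proof.* Condition on $h=h_{L-2}$, where $cm\le\|h\|^2\le Cm$. In the last hidden layer, the vectors $y_\ell=\sqrt{m/k}\,\sigma''(z_\ell)b_\ell$ are independent, identically distributed and symmetric. Each lies in the ball of radius $2\|\sigma''\|_\infty$ with probability at least $3/4$. Partition this ball into at most $\sqrt m$ cells of diameter at most $\epsilon=Cm^{-1/(2k)}\to0$.

Take two disjoint groups of $\lfloor m/2\rfloor$ neurons. Label a neuron by the cell of $y_\ell$ in the first group, and by the cell of $-y_\ell$ in the second. Using only the labels, match as many equally labelled neurons across the groups as possible. The expected number of unmatched labelled neurons is at most $\sum_{\text{cells}}\sqrt{m\Pr(\text{cell})}\le m^{3/4}$. So with high probability there are at least $m/4$ pairs.

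Each pair $j=(\ell,\ell')$ gives an update $\Delta_{L-1}=(e_\ell+e_{\ell'})h^\top/(\sqrt2\|h\|)$. These updates are orthonormal. On their span $S$, in coordinates $g_j$, equation (2) reads
$$Q=\sum_jd_jg_j^2,\qquad d_j=\tfrac12\|h\|^2\sqrt{k/m}\,(y_\ell+y_{\ell'}),\qquad\|d_j\|\le C\epsilon\sqrt{km}.$$
Given the labels, the $d_j$ are independent and centered. Markov's inequality gives $\|\sum_jd_j\|^2=o(km^2)$ with high probability.

Let $\Pi$ project onto $S\cap\ker H$, which has codimension at most $k$ in $S$. Then $\|A\Pi\|_F^2\ge\|h\|^2(m/4-k)$, so $\lambda(\Pi)\ge c$. The total variance of $Q(\Pi\xi)$ is at most $2\sum_j\|d_j\|^2$. Its mean has norm at most $\|\sum_jd_j\|+k\max_j\|d_j\|$. Hence $\mathbb E\|Q(\Pi\xi)\|^2=o(km^2)$.

For the baseline, keep only the diagonal entries of the $Q_o$ along the orthonormal updates $e_\ell h^\top/\|h\|$. By the law of large numbers,
$$\mathbb E\|Q(\xi)\|^2\ge2\|h\|^4\,\frac km\sum_\ell\|y_\ell\|^2\ge ckm^2.\qquad∎$$

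## C Theoretical Results for Protection Cost

We first show that one limiting network suffices to prove a bound for almost all networks. We then construct a limit in which layers and samples decouple.

### C.1 Technical Lemmas

**Lemma 2.** *Let $\Gamma\in\mathbb C^{M\times M}$ have diagonal entries of modulus at least $1$ and other entries of modulus at most $\mu$. If a subspace $V\subseteq\mathbb C^M$ satisfies $\sum_{\ell'}\Gamma_{\ell\ell'}v_{\ell'}^2=0$ for all $\ell$ and all $v\in V$, then $\dim V\le\mu M$.*

*Proof.* Let $P$ be the Hermitian projector onto $V$, and take $v=Pe_\ell$ in equation $\ell$. Then $P_{\ell\ell}^2\le\mu\|Pe_\ell\|^2=\mu P_{\ell\ell}$. Thus $\dim V=\sum_\ell P_{\ell\ell}\le\mu M$. ∎

Fix $q$ and $r$. Start from the degree-$q$ Taylor polynomials of $\Delta\mapsto f_{\theta+\Delta}(X)-f_\theta(X)$, over all inputs and all weights of rank at most $r$. Call a polynomial map *attainable* if it arises from these by linear substitution of variables, discarding samples, scaling, and repeated coefficientwise limits.

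**Lemma 3.** *If some attainable map vanishes on no complex subspace of codimension less than $d$, then $\kappa_{2q}\ge d$ for almost all inputs and weights of rank at most $r$.*

*Proof.* We use the elimination theorem: projection along a projective variety sends Zariski closed sets to Zariski closed sets (Harris, 1992, Lecture 3). Apply it to Grassmannians. It shows that vanishing on some complex subspace of codimension less than $d$ is a system of polynomial equations in the coefficients of the map.

The Taylor coefficients are analytic in the inputs and weight factors. If these equations hold on a set of positive measure, they therefore hold everywhere. Each of the four operations preserves the property, so every attainable map would have it, a contradiction. Finally, the Taylor polynomial vanishes on the complexification of any real safe subspace. ∎

### C.2 Reducing a Deep Network to Independent Neurons

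Let $w<m$ and $\nu=\min(n,w)$, and partition $\{1,\dots,w\}$ into $B$ blocks. For $i<L$, let $\Xi_i$ be a $w\times\nu$ matrix of variables, except that entry $(j,s)$ is zero when $j$ and $s$ share a block. Let $E(t)=e^t-1$ act entrywise.

**Lemma 4.** *Under Assumption 1, let $q\le4$ and $C_i\in\mathbb R^{K\times w}$. The degree-$q$ Taylor polynomials of the following maps are attainable.*

*(i) The map $\Xi_L+\sum_{i<L}C_iE(\Xi_i)$, if $K\le k$, $w=m-K$ and $r\ge B+K+1$. Here $\Xi_L$ is a free $k\times\nu$ matrix, and the sum is padded with zero rows.*

*(ii) The map $\sum_{i\le L-2}\mathbf 1^\top\big[\sigma(z_*+C_iE(\Xi_i))-\sigma(z_*)\big]$ for any real $z_*$, if $k=1$, $r=m$ and $w=m-2K-2$.*

*Proof.* **A saturated core.** Define $Z(R)\in\mathbb R^{w\times w}$ by
$$Z(R)_{js}=\begin{cases}-R+(R+a_j)(R+v_s)/R&\text{if $j,s$ share a block},\\-R&\text{otherwise}.\end{cases}$$
Its rank is at most $B+1$. As $R\to\infty$, $\sigma(Z(R))$ tends to a matrix with entries $\sigma(a_j+v_s)$ inside blocks and $\sigma(-\infty)$ outside.

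We can make this limit invertible. Choose distinct $v_s$. The functions $1$ and $\sigma(\cdot+v_s)$ are linearly independent, as one sees by differentiating twice and taking Fourier transforms. So, as $a_j$ varies, the in-block part of row $j$ affinely spans all possible values. The determinant is affine in each such part. If it vanished for all $a$, it would vanish for arbitrary in-block entries, which is false for a dominant diagonal.

Use the first $w$ neurons of each layer as a *core*, with inputs $e_1,\dots,e_w$. Only the first $\nu$ inputs will be kept, and we pad the $\Xi_i$ with zero columns. For large $R_1,\dots,R_{L-1}$, put $\Phi_0=I$ and $\Phi_i=\sigma(Z(R_i))$. Give the core the weights $Z(R_i)\Phi_{i-1}^{-1}$ and the updates $\eta(R_i)\Xi_i\Phi_{i-1}^{-1}$. Its updated activations are
$$\tilde\Phi_i=\sigma\big((Z(R_i)+\eta(R_i)\Xi_i)\Lambda_{i-1}\big),\qquad\Lambda_i=\Phi_i^{-1}\tilde\Phi_i,\quad\Lambda_0=I.$$
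Write $\varepsilon_i=\varepsilon(R_i)$. If $\Lambda_{i-1}=I$, Assumption 1 gives, coefficientwise through degree four,
$$(\tilde\Phi_i-\Phi_i)/\varepsilon_i\to E(\Xi_i),\qquad\Lambda_i\to I\qquad(R_i\to\infty). \tag{7}$$

**Part (i).** The other $K$ neurons of each layer form a *relay*, which the core does not read. Its preactivations are
$$\rho_1=0,\qquad\rho_{i+1}=\omega\,\sigma(\rho_i)+\tau G_i\tilde\Phi_i .$$
The first $K$ outputs are $\rho_L$ and the others are zero. All weights have rank at most $B+K+1$. Update the head by $\tau\Xi_L\Phi_{L-1}^{-1}$, acting on the core.

At $\tau=0$, all entries of $\rho_i$ equal a constant $\bar\rho_i$. Fix $\omega\ne0$ so small that all $\sigma'(\bar\rho_i)\ne0$. Put $\pi_i=\prod_{j=i+1}^{L-1}\omega\sigma'(\bar\rho_j)$ and $G_i=C_i/(\pi_i\varepsilon_i)$. Dividing the output change by $\tau$ and letting $\tau\to0$ gives
$$\Xi_L\Lambda_{L-1}+\sum_{i<L}C_i(\tilde\Phi_i-\Phi_i)/\varepsilon_i .$$
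Now let $R_1\to\infty$, then $R_2\to\infty$, and so on. Later layers depend on $R_i$ only through $\Lambda_i$, so (7) applies at each step.

**Part (ii).** Besides the core, each layer has one relay neuron, one neuron with zero incoming weights, $K$ *offset* neurons and $K$ *detectors*. Let $i\le L-2$. Since $\sigma'(0)\ne0$, there are $t_i>0$ and $O_i\in\mathbb R^{K\times w}$, depending only on $R_i$, with
$$\sigma(O_i)-\sigma(0)=t_i\,(z_*-C_i\Phi_i/\varepsilon_i).$$
Give the offset neurons of layer $i$ the weights $O_i\Phi_{i-1}^{-1}$ on the preceding core. Give the detectors of layer $i+1$ the preactivations
$$C_i\tilde\Phi_i/\varepsilon_i+\big(\sigma(O_i\Lambda_{i-1})-\sigma(0)\big)/t_i .$$
These are linear in the activations of layer $i$, because the zero neuron supplies $\sigma(0)$. When $\Lambda_{i-1}=I$, they equal $z_*+C_i(\tilde\Phi_i-\Phi_i)/\varepsilon_i$.

In place of the core, let the relay read the sum of these detectors' activations with weight $\tau/\pi_{i+1}$. The same sequence of limits gives (ii). ∎

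### C.3 Lower Bound at Fourth Order

**Theorem 4.** *Under Assumption 1, let $L,m\ge2$, $n,k\ge1$ and $1\le r\le m$. Inequality (3) holds, with an absolute constant $C$, for almost all inputs and weights of rank at most $r$.*

*Proof.* Put $t=\min(k,r,m^{2/3})$. We may assume $t\ge6$, since otherwise (3) is vacuous for large $C$. Take $K=B=\lfloor t/3\rfloor$ and $w=m-K$, with blocks of size at most $\lceil w/K\rceil$.

By Hoeffding's inequality for random signs, there are $N$ unit vectors in $\mathbb R^K$ whose pairwise inner products have modulus at most $\mu=\sqrt{6\log N/K}$. Use distinct members $c_\ell$ of this family as the columns of $C_1,\dots,C_{L-1}$ in Lemma 4(i), with $q=2$.

Suppose the resulting map vanishes on a complex subspace. Its linear part determines $\Xi_L$ from the other variables. For each sample $s$, its quadratic part gives $\sum_\ell c_\ell\,\xi_{\ell s}^2=0$, where the $\xi_{\ell s}$ are the entries in column $s$ of $\Xi_1,\dots,\Xi_{L-1}$. By Lemma 2 applied to the Gram matrix, these entries range over a space of dimension at most $\mu N$.

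So the subspace has dimension at most $\nu\mu N$. Counting variables and applying Lemma 3,
$$\kappa_4\ge\nu\big[k+(L-1)(w-\lceil w/K\rceil)-\mu N\big].$$
Finally, $\nu\ge(1-K/m)\min(n,m)$, and each of $K/m$, $1/K$, $1/m$ and $\mu$ is $O(\sqrt{\log N/t})$. ∎

### C.4 Extending the Lower Bound to One Output

**Lemma 5.** *Fix $L\ge3$ and put $K=\lceil\log^2m\rceil$. There are unit vectors $c_{ij}\in\mathbb R^K$, for $i\le L-2$ and $j\le m$, such that every complex subspace on which*
$$\Psi(\xi)=\sum_{i\le L-2}\ \sum_{o\le K}\Big(\sum_j(c_{ij})_o\,\xi_{ij}^2\Big)^2$$
*vanishes has dimension $o(m)$.*

*Proof.* Put $K'=(L-2)K$ and $\mu=(\log m)^{-1/4}$. For $\ell=(i,j)$, embed $c_\ell$ in the $i$-th block of $\mathbb R^{K'}$. Then $\Psi=g^\top g$, where $g(\xi)=\sum_\ell c_\ell\xi_\ell^2$.

**Choice of vectors.** Take independent coordinates $\pm K^{-1/2}$. For a fixed complex matrix $P$ with $\|P\|\le1$ and $\ell\ne\ell'$, Hoeffding's inequality gives
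$$\Pr\big(|c_\ell^\top Pc_{\ell'}|>\mu\big)\le4e^{-K\mu^2/4}.$$
For large $m$, the probability of $t$ disjoint such pairs is at most $(4N^2e^{-K\mu^2/4})^t\le e^{-t}$. The unit ball of matrices has a $\mu$-net of size at most $(3/\mu)^{2K'^2}$. Take $t=\lfloor2K'^2\log(3/\mu)\rfloor+1=o(m)$ and apply a union bound.

We obtain vectors with the following property. For every $\|P\|\le1$, after deleting at most $2t$ indices, all remaining distinct pairs satisfy $|c_\ell^\top Pc_{\ell'}|\le2\mu$. The deleted indices are those of a maximal disjoint family of violating pairs.

**Regularization.** Suppose $\Psi$ vanishes on $V$. While some linear combination of the coordinates of $g$ restricts to a nonzero quadratic form of rank less than $K'$, replace $V$ by the kernel of that form. Each step lowers the dimension of the span of the restricted forms. So at most $K'^2$ dimensions are lost.

Let $U$ now be the span of $g(V)$. The differential of $g:V\to U$ fails to be onto at $v$ only if $v$ lies in the kernel of a nonzero combination. If $U\ne0$, these points form a set of dimension at most
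$$(\dim U-1)+(\dim V-K')<\dim V.$$
Hence $g(V)$ contains an open subset of $U$, and $y^\top y=0$ for all $y\in U$.

**Coherence.** By polarization, $U$ is Hermitian-orthogonal to its conjugate. A real vector has projections of equal length onto these two spaces. So the Hermitian projector $P$ onto $U^\perp$ satisfies $c_\ell^\top Pc_\ell\ge1/2$. Moreover, $c_\ell^\top Pg(v)=0$ for all $v\in V$.

Set the deleted coordinates for this $P$ to zero, and apply Lemma 2 to $\Gamma_{\ell\ell'}=2c_\ell^\top Pc_{\ell'}$ on the rest. The original subspace has dimension at most $K'^2+2t+4\mu N=o(m)$. ∎

**Theorem 5.** *Under Assumption 1, fix $L\ge3$ and let $k=1$. Inequality (4) holds for almost all inputs and unrestricted weights. The $o(1)$ term tends to zero as $m\to\infty$, uniformly in $n$.*

*Proof.* Apply Lemma 4(ii) with $q=4$, singleton blocks, $2K$ rows, $w=m-4K-2$ and $\sigma''(z_*)\ne0$. Let column $j$ of $C_i$ be $(c_{ij},-c_{ij})$, with the vectors of Lemma 5.

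Suppose the map vanishes on a complex subspace, and project this subspace onto the variables of one sample. Impose the $(L-2)K$ further linear equations $\sum_jc_{ij}\xi_{ij}=0$. The paired signs cancel the odd terms of the expansion of $\sigma$ at $z_*$. What remains through degree four is $\frac14\sigma''(z_*)\Psi$.

By Lemma 5, each of the $\nu$ projections has dimension $o(m)$. Lemma 3 gives $\kappa_8\ge\nu[(L-2)(w-1)-o(m)]$, which implies (4). ∎

The order eight in Theorem 5 cannot be lowered to four, however deep the network is.

**Proposition 1.** *Under Assumption 1, let $k=1$, $L\ge2$, and let $n=m$ be divisible by four. On a nonempty open set of weights and inputs, some subspace of dimension at least $Nm/32$ is safe to order four.*

*Proof.* We require that all feature matrices $\Phi_i=h_i(X)$ be invertible and that all $\sigma'(z_\ell)$ be nonzero. We also require that, for each layer and sample, half of the numbers $\sigma''(z_\ell)b_\ell$ be positive and half negative.

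These conditions are open. The derivative conditions hold near identity hidden weights, a balanced $\pm1$ head, and inputs whose entries all equal one generic number. Invertibility holds on a dense set, because $\prod_i\det\Phi_i$ is analytic and is nonzero for the core of Lemma 4 built with $w=m$.

Fix a set $I$ of $m/4$ samples, and let $U_i$ be spanned by the columns of $\Phi_i$ outside $I$. For odd $i<L$ and $s\in I$, layer $i$ contributes to the first sum in (2) a quadratic form in $\dot h_i$ of signature $(m/2,m/2)$. This form vanishes on a subspace of dimension $m/2$. Let $V_{is}$ be the intersection of that subspace with $U_i$, so that $\dim V_{is}\ge m/4$.

Prescribe $\dot h_i(x_s)\in V_{is}$ for these pairs, and prescribe zero first-order change for all other features and outputs. This determines $\Delta$ linearly and injectively. For odd $i$ we get $\Delta_{i+1}=-W_{i+1}\dot\Phi_i\Phi_i^{-1}$, which annihilates $U_i$. So both sums in (2) vanish on every sample. The resulting subspace has dimension at least $\lfloor L/2\rfloor m^2/16\ge Nm/32$. ∎
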